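# The Exact Minimax Error of Inference in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in structured prediction often amounts to recovering binary labels on the nodes of a known graph from noisy observations. For the model of Globerson et al. (2015), Lee, Bello and Honorio (2021) bounded the minimax error probability from both sides and obtained recovery conditions that agree up to a logarithmic factor on good expanders. We determine the error probability itself. With edge and node observations, the optimal probability of success on every graph is $\exp\{-(1+O(e^{-a\kappa}))\Lambda\}$, where $\Lambda$ is an explicit sum over connected node sets and $\kappa$ is the least number of observations separating two labelings. Moreover, exact recovery is possible if and only if $\Lambda\to0$, and fails with high probability if and only if $\Lambda\to\infty$. With edge observations only, the analogous formula holds on every graph strictly inside the recoverable region, and at all noise levels under a weak isoperimetric condition. An example shows that it can fail when both hypotheses are dropped.

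## 1 Introduction

Many prediction tasks, such as image segmentation and community detection, ask for a collection of interdependent labels. Globerson et al. (2015) proposed a simple model for the inference step. The labels sit on the nodes of a known graph, each edge reports with noise whether its endpoints agree, and each node reports a noisy copy of its own label. Bello and Honorio (2019) gave conditions for recovering all labels in polynomial time. Our concern is the best performance available to any estimator.

Lee, Bello and Honorio (2021) studied this question with and without node observations. Their necessary condition involves the number of edges and their sufficient condition the Cheeger constant. The two differ by a logarithmic factor on good expanders and by more on other graphs. For edge observations, sharper conditions are known. Abbe et al. (2014) gave a logarithmic degree lower bound and a sufficient condition based on expansion. Chen, Suh and Goldsmith (2016) treated general graphs through their cut counts, with bounds that match up to a constant factor on homogeneous graphs. The leading constant is known for Erdős–Rényi graphs (Hajek et al., 2016), for randomly sampled lines, rings and grids (Chen, Kamath, Suh and Tse, 2016), and for the block model with side information (Saad and Nosratinia, 2018).

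Even a threshold with the right leading constant does not decide the critical case, nor does it give the error probability. Finer results exist for highly symmetric models. Mossel, Neeman and Sly (2016) found a necessary and sufficient condition for planted bisection, and Esposito (2026) studied the minimax risk in the critical window of a weighted block model. On an arbitrary graph, the likely errors can be flips of overlapping sets of many different sizes, which makes the problem harder.

Our main contribution is a minimax lower bound that matches the performance of maximum likelihood up to an exponentially small relative error. With node observations it holds on every graph, below, at and above the threshold, and it yields one condition that is both necessary and sufficient. Without node observations we prove the same formula under either of two hypotheses, and show that some hypothesis is needed.

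The proofs show that different cuts mislead the estimator almost independently. Karger (2020) used a similar principle for network reliability. We also use the idea of counting cuts by random contraction (Karger and Stein, 1996). Hartarsky, Severo and Teixeira (2026) combined that idea with an isoperimetric sum in their work on percolation. Our Lemma 3 is a local variant of their cutset estimate, and we claim no novelty for its method.

Section 2 sets up the problem. Sections 3 and 4 treat the two regimes and give examples, and Section 5 lists what remains open. Proofs of the theorems are in the appendix.

## 2 Preliminaries

### 2.1 Exact Inference Problem

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a known simple connected graph on $n\ge2$ nodes, with unknown labels $\mathbf y^*\in\{-1,1\}^n$. Fix $p,q\in(0,\frac12)$. The observation $X_{ij}$ on an edge equals $y_i^*y_j^*$ with probability $1-p$ and has the opposite sign otherwise. The observation $c_i$ at a node equals $y_i^*$ with probability $1-q$ and has the opposite sign otherwise. All errors are independent.

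Regime I provides $X$, and Regime II provides $(X,\mathbf c)$. The minimax error probabilities, over possibly randomized estimators, are
$$
R_1=\inf_{\hat{\mathbf y}}\max_{\mathbf y^*}\mathbb P\big[\hat{\mathbf y}(X)\notin\{\mathbf y^*,-\mathbf y^*\}\big],\qquad
R_2=\inf_{\hat{\mathbf y}}\max_{\mathbf y^*}\mathbb P\big[\hat{\mathbf y}(X,\mathbf c)\ne\mathbf y^*\big].
$$
We write $R_1(p)$ when the noise level needs to be shown.

### 2.2 Graph Terminology

Let $\Delta_i$ be the degree of node $i$, and let $\partial S$ be the set of edges leaving $S\subseteq\mathcal V$. A *cut* is a set $\partial S$ with $\emptyset\ne S\ne\mathcal V$. A *bond* is a cut whose two sides are both connected. Every cut is a disjoint union of bonds, and the symmetric difference of two distinct cuts is a cut. Put
$$
\kappa_1=\min_{\emptyset\ne S\subsetneq\mathcal V}|\partial S|,\qquad
\kappa_2=\min_{\emptyset\ne S\subseteq\mathcal V}\big(|\partial S|+|S|\big).
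$$
The *Cheeger constant* and the *isoperimetric sum* are
$$
\phi_{\mathcal G}=\min_{1\le|S|\le n/2}\frac{|\partial S|}{|S|},\qquad
\sigma_{\mathcal G}=\sum_{j\ge0:\,2^j\le n/2}\frac1{\min\{|\partial S|:2^j\le|S|\le n/2\}}.
$$
The $j$th denominator is at least $\kappa_1\vee2^j\phi_{\mathcal G}$, and the first equals $\kappa_1$. Hence
$$
\frac1{\kappa_1}\le\sigma_{\mathcal G}\le\frac{\log_2n\ \wedge\ \{3+\log_2(\kappa_1/\phi_{\mathcal G})\}}{\kappa_1}.\tag{1}
$$

### 2.3 Other Notation

The symbols $\wedge$ and $\vee$ denote minimum and maximum. Let $\theta=\theta(p)=2\sqrt{p(1-p)}$ and $w=w(p)=-\log\theta(p)$. The best error probability for deciding between two labelings that differ on $k$ edge observations and $s$ node observations is
$$
b(k,s)=\frac12\sum_{i=0}^k\sum_{j=0}^s\binom ki\binom sj\Big[p^i(1-p)^{k-i}q^j(1-q)^{s-j}\wedge(1-p)^ip^{k-i}(1-q)^jq^{s-j}\Big].
$$
Our results are stated in terms of
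$$
\Lambda_1=\sum_{\text{bonds }B}b(|B|,0),\qquad
\Lambda_2=\sum_{\substack{\emptyset\ne S\subseteq\mathcal V\\ S\text{ connected}}}b(|\partial S|,|S|).
$$
The positive constants $a$ (small) and $K$ (large) may change from line to line. They and the constants in $O(\cdot)$ depend only on the noise parameters, never on the graph. They are locally uniform in those parameters.

## 3 Regime I: Edge Observations Only

We give the lower bound first, then the matching guarantee for maximum likelihood.

### 3.1 Minimax Lower Bound

**Theorem 1.** *There is a constant $\sigma_0=\sigma_0(p)>0$ such that*
$$
R_1(p)\ \ge\ 1-\exp\big\{-(1-Ke^{-a\kappa_1})\Lambda_1\big\}
$$
*under either of the following hypotheses:*

*(i) $\sigma_{\mathcal G}\le\sigma_0$.*

*(ii) $\mathcal G$ is arbitrary, and $R_1(p')\le\frac12$ for a fixed $p'\in(p,\frac12)$. Here $a$ and $K$ also depend on $p'$.*

The proof is in Appendix A.2. By (1), hypothesis (i) holds for every graph with $\kappa_1\ge\sigma_0^{-1}\log_2n$. It also holds when $\kappa_1$ is large and $\phi_{\mathcal G}\ge2^{-\sigma_0\kappa_1/2}$, so the Cheeger constant may be exponentially small. Hypothesis (ii) says only that the graph could tolerate slightly more noise.

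### 3.2 Maximum Likelihood Estimator

The maximum likelihood estimator (MLE) maximizes $\sum_{(i,j)\in\mathcal E}X_{ij}y_iy_j$. We break ties at random, as described in Appendix A.1. Its guarantee is a direct consequence of Harris's inequality.

**Theorem 2.** *On every graph, the MLE returns $\pm\mathbf y^*$ with probability at least*
$$
\prod_{\text{bonds }B}\big(1-b(|B|,0)\big)\ \ge\ \exp\{-(1+\theta^{\kappa_1})\Lambda_1\}.
$$

**Corollary 1 (Necessary and Sufficient Condition).** *Under either hypothesis of Theorem 1,*
$$
-\log(1-R_1)=\big(1+O(e^{-a\kappa_1})\big)\Lambda_1.
$$
*Along any sequence of graphs satisfying (i), $R_1\to0$ if and only if $\Lambda_1\to0$, and $R_1\to1$ if and only if $\Lambda_1\to\infty$.*

*Proof.* Combine the two theorems. Under (i) we have $\kappa_1\ge1/\sigma_0$, and we choose $\sigma_0$ small enough that $Ke^{-a\kappa_1}\le\frac12$. ∎

As soon as the Cheeger constant reaches $2$, only the degrees matter.

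**Corollary 2.** *Consider graphs with $\phi_{\mathcal G}\ge2$ and minimum degree $d$. As $d\to\infty$,*
$$
-\log(1-R_1)=\big(1+O(e^{-ad})\big)\sum_{i\in\mathcal V}b(\Delta_i,0).
$$
*Along any sequence of graphs with $\phi_{\mathcal G}\ge2$, we have $R_1\to0$ if and only if $\sum_i\theta^{\Delta_i}/\sqrt{\Delta_i}\to0$.*

**Comparison to Earlier Bounds.** The lower bound $f_1$ in Theorem 1 of Lee et al. (2021) is $b(\Delta_{\max},0)$, the smallest term of this sum. Their sufficient condition needs $\phi_{\mathcal G}=\Omega(\log n)$, while their necessary condition asks only for a large constant average degree.

### 3.3 Illustration

The examples use the following estimate, derived in Appendix A.1:
$$
b(k,0)\sim\frac{\theta^{2\lceil k/2\rceil}}{(1-2p)\sqrt{2\pi k}}\qquad(k\to\infty).\tag{2}
$$

**Regular graphs.** For $d$-regular graphs with $\phi_{\mathcal G}\ge2$ and $d\to\infty$, the optimal probability of success is $\exp\{-(1+o(1))\,n\,b(d,0)\}$. Exact recovery is possible if and only if
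$$
wd-\log n+\tfrac12\log\log n\to\infty .
$$

**Width of the transition.** Formula (3) below shows that $b(k,0)/\theta^k$ increases with $p$. Raising the noise from $p$ to $p'$ therefore multiplies $\Lambda_1$ by at least $(\theta(p')/\theta(p))^{\kappa_1}$. Under (i), for fixed $\varepsilon$, the error rises from $\varepsilon$ to $1-\varepsilon$ over an interval of length $O(1/\kappa_1)$. The general bound for linear codes gives $O(1/\sqrt{\kappa_1})$ (Tillich and Zémor, 2000).

**Rings of cliques.** Theorem 1 is false without its hypotheses. Arrange $m=\lfloor k^{-1/8}/b(k,0)\rfloor$ cliques of size $k^2$ in a ring, and join consecutive cliques by matchings of $k$ edges.

Decode each clique separately up to sign, then align the cliques by majority votes on $m-1$ matchings. By a union bound over its cuts, a given clique is decoded wrongly with probability at most $(1+\theta^{k^2/2})^{k^2}-1$. Hence, as $k\to\infty$,
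$$
R_1\le O(mk^2\theta^{k^2/2})+m\,b(k,0)\to0.
$$
Yet any two matchings form a bond, so (2) gives $\Lambda_1\ge\binom m2b(2k,0)=\Theta(k^{1/4})\to\infty$. Here $\kappa_1=2k$ and $\log n=O(k)$, so $\sigma_{\mathcal G}=O(1)$. Thus $\sigma_0$ cannot be replaced by an arbitrary constant.

## 4 Regime II: Edge and Node Observations

With node observations, at any fixed $q<\frac12$, no hypothesis on the graph is needed.

### 4.1 Minimax Lower Bound

**Theorem 3.** *For every graph and all $p,q\in(0,\frac12)$,*
$$
R_2\ \ge\ 1-\Big[\exp\big\{-(1-Ke^{-a\kappa_2})\Lambda_2\big\}\ \wedge\ (1+\Lambda_2)^{-a}\Big].
$$

The first term is sharp as $\kappa_2$ grows. The second keeps the bound informative when $\kappa_2$ is small. The proof is in Appendix A.5.

### 4.2 Maximum Likelihood Estimator

The MLE now maximizes $\log\frac{1-p}p\sum_{(i,j)\in\mathcal E}X_{ij}y_iy_j+\log\frac{1-q}q\sum_ic_iy_i$.

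**Theorem 4.** *On every graph, the MLE returns $\mathbf y^*$ with probability at least*
$$
\prod_{S\ne\emptyset\text{ connected}}\big(1-b(|\partial S|,|S|)\big)\ \ge\ \exp\big\{-\big(1+\theta(p\vee q)^{\kappa_2}\big)\Lambda_2\big\}.
$$

**Corollary 3 (Necessary and Sufficient Condition).** *For every graph,*
$$
-\log(1-R_2)=\big(1+O(e^{-a\kappa_2})\big)\Lambda_2
\qquad\text{and}\qquad
a\,(1\wedge\Lambda_2)\le R_2\le\Lambda_2 .
$$
*Along any sequence of graphs:*

1. *$R_2\to0$ if and only if $\Lambda_2\to0$, and in that case $R_2/\Lambda_2\to1$.*
2. *$R_2\to1$ if and only if $\Lambda_2\to\infty$.*
3. *If $\kappa_2\to\infty$ and $\Lambda_2\to x$, then $R_2\to1-e^{-x}$.*

*Proof.* Combine Theorems 3 and 4. The product in Theorem 4 is at least $1-\Lambda_2$, and concavity gives $1-(1+x)^{-a}\ge(1-2^{-a})(1\wedge x)$. For the ratio in part 1, note that the minimum defining $\kappa_2$ is attained by a connected set, so $\Lambda_2\to0$ forces $\kappa_2\to\infty$. ∎

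**Remark.** The sum $\Lambda_2$ can have exponentially many terms. Once $\kappa_2$ exceeds a constant, it can nevertheless be computed to relative error $\varepsilon$ in randomized time polynomial in $n$ and $1/\varepsilon$. The same holds for $\Lambda_1$ under hypothesis (i). See Appendix A.6.

### 4.3 Illustration

On the complete graph, $\kappa_2=n$ and $\Lambda_2=\sum_{s=1}^n\binom nsb(s(n-s),s)$. By (4) below, the terms with $2\le s\le n-1$ are negligible against the first. Therefore
$$
R_2\sim n\,b(n-1,1)+b(0,n).
$$
The two terms correspond to one wrong label and to a global flip. The lower bound $f_2$ of Lee et al. (2021) equals $b(n-1,1)$. It is too small by a factor of order at least $n$, and by an exponential factor when $q>p$.

## 5 Concluding Remarks

With edge and node observations, the single quantity $\Lambda_2$ decides exact recovery on every graph and gives the minimax error to first order. With edge observations only, $\Lambda_1$ does the same under the hypotheses of Theorem 1.

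Three questions remain. We do not determine the critical behavior in Regime I for graphs such as the ring of cliques, where a different formula is needed. Our main theorems keep $p$ and $q$ away from $0$ and $\frac12$, although Lemma 4 allows unequal noise levels and some approach to $\frac12$. Finally, we do not address whether an efficient estimator attains these error probabilities.

## A Supplementary Material

### A.1 Preliminaries

We treat both regimes together. A *network* is a connected multigraph on $N\ge2$ nodes in which each edge $e$ carries an observation $X_e$ with noise $p_e\in[p_0,\frac12)$. Labels are to be recovered up to a global flip, and $R$ denotes the minimax error. We write $\delta S$ for the cut of $S$ in the network. In this subsection, constants depend only on $p_0>0$.

Regime I is the network $\mathcal G$. For Regime II, add a root with label $+1$ and regard $c_i$ as the observation on an edge from $i$ to the root. The side of a cut containing the root is always connected. The bonds are therefore exactly the cuts $\delta S$ with $S\subseteq\mathcal V$ nonempty and connected.

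For an edge $e=(i,j)$, put
$$
\beta_e=\log\frac{1-p_e}{p_e},\qquad\theta_e=\theta(p_e),\qquad w_e=-\log\theta_e=\log\cosh(\beta_e/2),\qquad\xi_e=\beta_eX_ey_i^*y_j^* .
$$
Sums over an edge set $A$ are written $w(A)$, $\xi(A)$ and so on, and $w(A)$ is called the *weight* of $A$. Flipping $\mathbf y^*$ on $S$ lowers the log-likelihood by $\xi(\delta S)$.

To break ties, draw independent standard Gaussians $\tilde g_e$ and choose the likelihood maximizer with the largest $\sum_e\tilde g_ey_iy_j$. Put $g_e=\tilde g_ey_i^*y_j^*$. Call a cut $C$ *bad* if the following event occurs:
$$
F_C=\{\xi(C)<0\}\cup\{\xi(C)=0,\ g(C)<0\}.
$$
This event is decreasing in the independent variables $(\xi_e,g_e)_{e\in C}$, whose law does not depend on $\mathbf y^*$.

**Fact 1.** $R=\mathbb P[\text{some cut is bad}]=\mathbb P[\text{some bond is bad}]$.

Indeed, up to a null event the MLE errs exactly when some cut is bad. It is a Bayes estimator for the uniform prior and has constant risk, so it is minimax. When a bad cut is split into disjoint bonds, one of them is bad.

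Let $\mathbb Q$ be the law under which the $\xi_e$ are independent and uniform on $\{\pm\beta_e\}$. For any edge set $A$, the law of $(\xi_e)_{e\in A}$ has density $e^{-w(A)+\xi(A)/2}$ with respect to $\mathbb Q$. In particular, $\mathbb Ee^{-\xi(A)/2}=e^{-w(A)}$. The symmetry of $\mathbb Q$ gives
$$
b(C):=\mathbb P[F_C]=\tfrac12e^{-w(C)}\,\mathbb E_{\mathbb Q}\,e^{-|\xi(C)|/2},\tag{3}
$$
which agrees with $b(k,s)$ in the two regimes. We have $\beta_e^2\le Kw_e$, so $\mathbb E_{\mathbb Q}|\xi(C)|\le K\sqrt{w(C)}$. Jensen's inequality yields
$$
\tfrac12e^{-w(C)-K\sqrt{w(C)}}\le b(C)\le\tfrac12e^{-w(C)}.\tag{4}
$$

Formula (3) also gives (2). For $k$ edges of noise $p$ and a fixed integer $j\equiv k\pmod 2$, we have $\mathbb Q[\xi(C)=j\beta]\sim\sqrt{2/(\pi k)}$, and these probabilities are uniformly $O(k^{-1/2})$. The sum of $e^{-\beta|j|/2}$ is $1/(1-2p)$ over even $j$ and $\theta/(1-2p)$ over odd $j$.

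Let $\Lambda=\sum_Bb(B)$, summed over bonds. Let $\Gamma=\sum\mathbb P[F_C\cap F_D]$, summed over unordered pairs of distinct bonds that share an edge. The next lemma is Janson's inequality for monotone events (Boppana and Spencer, 1989; Riordan and Warnke, 2015).

**Lemma 1.** $\prod_B(1-b(B))\le1-R\le e^{-\Lambda+\Gamma}$.

*Proof.* Increasing events of independent real variables are positively correlated (Harris, 1960). This gives the first inequality.

For the second, order the bonds and fix a bond $C$. Let $E$ be the event that no earlier bond disjoint from $C$ is bad. Let $E'$ be the event that no earlier bond $D$ meeting $C$ is bad. The event $E$ is increasing and independent of $F_C$, so
$$
\mathbb P[F_C\mid E\cap E']\ge\mathbb P[F_C\cap E'\mid E]\ge b(C)-\sum_D\mathbb P[F_C\cap F_D\mid E]\ge b(C)-\sum_D\mathbb P[F_C\cap F_D].
$$
Multiply the complementary probabilities and use $1-x\le e^{-x}$. ∎

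Our goal is to show that $\Gamma$ is much smaller than $\Lambda$. We begin with a single pair.

**Lemma 2.** *There is $\gamma=\gamma(p_0)\in(0,\frac14]$ such that all cuts $C,D$ satisfy*
$$
\mathbb P[F_C\cap F_D]\le\exp\Big\{-\frac{w(C)+w(D)}2-\gamma\,w(C\triangle D)\Big\}.
$$

*Proof.* The probability is at most $\mathbb Ee^{-(\xi(C)+\xi(D))/4}$. An edge of $C\cap D$ contributes the factor $\theta_e$. An edge of $C\triangle D$ contributes $\theta_e\cosh(\beta_e/4)=\sqrt{\theta_e}\sqrt{(1+\theta_e)/2}$. For small enough $\gamma$, we have $\sqrt{(1+x)/2}\le x^\gamma$ on $[\theta(p_0),1]$. ∎

Next we count bonds. Let $w_*>0$ be a lower bound on the edge weights, and let $\lambda$ be the least weight of a cut. For $j\ge0$ with $2^j\le N/2$, put $\psi_j=\min\{w(\delta S):2^j\le|S|\le N/2\}$. Then $\lambda=\psi_0\le\psi_1\le\cdots$. Define
$$
\rho=\frac{1+\log(\lambda/w_*)}\lambda+\sum_j\frac1{\psi_j}.
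$$
Fix a reference node. Call a set *small* if it has fewer than $N/2$ nodes, or has exactly $N/2$ nodes and omits the reference node. Each cut has exactly one small side, and subsets of small sets are small.

**Lemma 3.** *Let $s\ge\lambda$. Among the bonds of weight at most $s$:*

1. *at most $\frac12e^{17\rho s}$ have a given node on their small side;*
2. *at most $e^{17\rho s}$ contain a given edge;*
3. *at most $e^{18\rho s}$ share an edge with a given bond of weight at most $s$.*

*Proof.* **A contraction process.** Start from the partition $\mathcal P_0$ into single nodes. In round $j$, each small part of $\mathcal P_j$ independently picks one of its boundary edges, with probability proportional to weight. Merging along all picked edges gives $\mathcal P_{j+1}$. A small part of $\mathcal P_{j+1}$ is a union of at least two small parts of $\mathcal P_j$. Small parts of $\mathcal P_j$ therefore have at least $2^j$ nodes and boundary weight at least $\psi_j$.

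Fix a bond $B=\delta S$ with $S$ small and $w(B)\le s$. We claim that $S$ appears as a part with probability at least $e^{-16\rho s}$.

For a set $A$ inside one side of $B$, put $\operatorname{out}(A)=w(\delta A\cap B)$ and $\operatorname{in}(A)=w(\delta A\setminus B)$. Over disjoint sets, the values of $\operatorname{out}$ add up to at most $2s$.

Consider a guided process that picks only from $\delta A\setminus B$ and stops when $S$ is a part. Until it stops, each small part is a proper subset of a connected side, so $\operatorname{in}(A)\ge w_*$ and the process is well defined. It does stop, because parts inside $S$ have at least $2^j$ nodes in round $j$. The probability of a complete guided history under the original process is its guided probability times $e^{-L}$, where
$$
L=\sum_A\log\Big(1+\frac{\operatorname{out}(A)}{\operatorname{in}(A)}\Big).
$$
The sum runs over all parts that picked an edge. It suffices to show that $L\le16\rho s$ for every history.

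**Bounding $L$.** Put $x_0=\lambda$ and $x_j=\psi_{j-1}$ for $j\ge1$. Call a part $A$ that picks in round $j$ *weak* if $\operatorname{in}(A)<x_j/4$. Then
$$
\log\Big(1+\frac{\operatorname{out}(A)}{\operatorname{in}(A)}\Big)\le\frac{4\operatorname{out}(A)}{x_j}+\mathbb I[A\text{ is weak}]\,\log\frac{x_j}{w_*}.\tag{5}
$$
For weak parts this follows from $1+\frac{\operatorname{out}}{\operatorname{in}}\le\frac{x_j}{4\operatorname{in}}\big(1+\frac{4\operatorname{out}}{x_j}\big)$. The first terms in (5) sum to at most $8s\sum_j1/x_j\le8\rho s$.

For $x\ge\lambda$, let $\mathcal W_x$ consist of the weak parts from rounds with $x_j\ge x$. Any two are nested or disjoint, so they form a forest under inclusion. A leaf $A$ from round $j$ has $\operatorname{out}(A)\ge\psi_j-x_j/4\ge x/2$.

Suppose that $A'$, from round $j'$, has exactly one child $A$. Then $A'\setminus A$ contains a part of $\mathcal P_{j'-1}$, so
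$$
x_{j'}\le w(\delta(A'\setminus A))\le\operatorname{out}(A'\setminus A)+\operatorname{in}(A)+\operatorname{in}(A')\le\operatorname{out}(A'\setminus A)+x_{j'}/2 .
$$
Thus $\operatorname{out}(A'\setminus A)\ge x/2$. The leaves and these differences are pairwise disjoint, so there are at most $4s/x$ of them. Members with two or more children are no more numerous than leaves. Hence $|\mathcal W_x|\le8s/x$, and the second terms in (5) sum to
$$
|\mathcal W_\lambda|\log\frac\lambda{w_*}+\int_\lambda^\infty|\mathcal W_x|\,\frac{dx}x\le\frac{8s}\lambda\Big(\log\frac\lambda{w_*}+1\Big)\le8\rho s .
$$
This proves the claim.

**Counting.** In one run, the number of small parts that contain a given node and have boundary weight at most $s$ is at most $|\{j:\psi_j\le s\}|\le\rho s$. Taking expectations bounds the count in part 1 by $\rho se^{16\rho s}\le\frac12e^{17\rho s}$. Part 2 follows by applying this to both endpoints. For part 3, a bond of weight at most $s$ has at most $s/w_*$ edges, and $\log(s/w_*)\le(s/\lambda)(1+\log(\lambda/w_*))\le\rho s$. ∎

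**Lemma 4.** *If $\rho\le\rho_0:=\gamma/72$, then $\Gamma\le Ke^{-\gamma\lambda/4}\Lambda$.*

*Proof.* Two heavy bonds can be strongly correlated if they differ by a light cut. We therefore charge each pair $\{C,D\}$ in $\Gamma$ to a lightest bond $B$ among $C$, $D$ and the bonds contained in $C\triangle D$. With $s=w(C)\vee w(D)\ge w(B)$, Lemma 2 gives
$$
\mathbb P[F_C\cap F_D]\le\exp\{-s/2-(\tfrac12+\gamma)w(B)\}.
$$
The bond $B$ meets one of $C$ and $D$, which in turn meets the other. By Lemma 3, for $t\ge w(B)$, at most $e^{36\rho t}\le e^{\gamma t/2}$ pairs with $s\le t$ are charged to $B$. Group the pairs by $i=\lfloor s-w(B)\rfloor$ to get
$$
\Gamma\le\sum_Be^{-(1+\gamma/2)w(B)}\sum_{i\ge0}e^{\gamma(i+1)/2-i/2}\le K\sum_Be^{-(1+\gamma/2)w(B)}.
$$
By (4), each term of the last sum is at most $Ke^{-\gamma w(B)/4}b(B)\le Ke^{-\gamma\lambda/4}b(B)$. ∎

### A.2 Proof of Theorem 1

Write $\kappa=\kappa_1$.

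#### A.2.1 Proof under Hypothesis (i)

Take $w_*=w$. Then $\lambda=w\kappa$ and $\rho=w^{-1}\{\sigma_{\mathcal G}+(1+\log\kappa)/\kappa\}$. Since $\kappa\ge1/\sigma_{\mathcal G}$, a small enough $\sigma_0$ ensures $\rho\le\rho_0$. Lemmas 1 and 4 give the result. ∎

#### A.2.2 Proof under Hypothesis (ii)

We may assume that $\kappa$ is large, since otherwise the bound is trivial for large $K$. Throughout, $o(\cdot)$ refers to $\kappa\to\infty$, uniformly over graphs and over integers $k\ge\kappa$.

Let $\mathcal C_k$ be the set of cuts with at most $k$ edges. A *trace* on $C\in\mathcal C_{2k}$ is a set $C\cap D$ with $D\in\mathcal C_{2k}$. Put $T=(4\kappa)^{7k/\kappa}=e^{o(k)}$. The first part of the next lemma uses tree packing as in Karger (2000). Related counts appear in Fung et al. (2011).

**Lemma 5.** *Each $C\in\mathcal C_{2k}$ has at most $T$ traces. Moreover, for every $x>0$, summing over ordered pairs,*
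$$
\sum_{C\ne D\in\mathcal C_k}x^{|C\cup D|}\le\Big(T\sum_{C\in\mathcal C_{2k}}x^{|C|}\Big)^{3/2}.
$$

*Proof.* A $\kappa$-edge-connected graph has $\lfloor\kappa/2\rfloor\ge\kappa/3$ edge-disjoint spanning trees (Nash-Williams, 1961). Each $D\in\mathcal C_{2k}$ has at most $r=6k/\kappa$ edges in one of them.

In that tree, take the smallest subtree containing the at most $4k$ endpoints of edges of $C$. Split it at these endpoints and at its branch points. This gives fewer than $8k$ paths. At most $r$ of them contain an odd number of edges of $D$. Knowing which ones do tells us which pairs of endpoints $D$ separates, and so determines $C\cap D$. The number of traces is therefore at most
$$
\kappa\sum_{i\le r}\binom{8k}i\le\kappa\,(8ek/r)^r\le T .
$$

Now define a matrix $M$ indexed by edge sets. Put $M(A,A')=x^{(|A|+|A'|)/2}$ if $A$ and $A'$ are disjoint, $A\cup A'\in\mathcal C_{2k}$, and $A$ is a trace on $A\cup A'$. All other entries are zero. The Frobenius norm satisfies $\|M\|_F^2\le T\sum_{C\in\mathcal C_{2k}}x^{|C|}$.

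For $C\ne D\in\mathcal C_k$, put $A_1=C\cap D$, $A_2=C\setminus D$ and $A_3=D\setminus C$. These are traces on $C$, $C\triangle D$ and $D$ respectively, and they determine $(C,D)$. Also
$$
M(A_1,A_2)\,M(A_2,A_3)\,M(A_3,A_1)=x^{|C\cup D|}.
$$
The sum in the lemma is thus at most $\operatorname{tr}M^3\le\|M\|_F^3$. ∎

For $t>0$ and $C\in\mathcal C_k$, let $F'_C$ be the event that $C$ is bad and $\xi(A)\ge-t$ for every trace $A$ on $C$. For all $C,D\in\mathcal C_k$,
$$
\mathbb P[F'_C]\ge b(C)-\theta^{|C|}\,Te^{-t^2/(2\beta^2k)},\qquad
\mathbb P[F'_C\cap F'_D]\le e^{t/2}\theta^{|C\cup D|}.\tag{6}
$$
For the first bound, the density with respect to $\mathbb Q$ is at most $\theta^{|C|}$ on $F_C$, and Hoeffding's inequality applies to each trace under $\mathbb Q$. For the second, the event implies $\xi(C)\le0$ and $\xi(D\setminus C)\le t$. Now apply Markov's inequality to $e^{-\xi(C\cup D)/2}$.

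**Lemma 6.** *Fix $0<p''<p'<\frac12$. If $\kappa$ is large enough and $R_1(p')\le\frac12$, then for every $k$ the number $m_k$ of cuts with exactly $k$ edges is at most $\theta(p'')^{-k}$.*

*Proof.* Work at noise level $p''$, so that $\theta=\theta(p'')$. Define $\eta$ by $4\eta=(p'-p'')/(1-p'')$, and put $\varepsilon=\eta^2/8$.

Suppose the conclusion fails. Choose $k$ minimizing $x=m_k^{-1/k}$ among sizes with $m_k\ge1$. Then $x<\theta$, $m_kx^k=1$ and $\sum_{C\in\mathcal C_{2k}}x^{|C|}\le2k$. Put $\mu=m_k\theta^k=(\theta/x)^k$.

Take $t=\varepsilon k$, and let $Y$ count the cuts of size $k$ for which $F'_C$ occurs. For such cuts, $\theta^{|C\cup D|}\le\mu^2x^{|C\cup D|}$. By (4), (6) and Lemma 5,
$$
\mathbb EY\ge\mu e^{-o(k)},\qquad\mathbb EY^2\le e^{\varepsilon k/2}\mu^2\big\{1+(2kT)^{3/2}\big\}.
$$
Hence $\mathbb P[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2\ge e^{-\varepsilon k}$. Let $W$ be the largest number of wrong observations on a cut of size $k$. We have shown that $\mathbb P[W\ge k/2]\ge e^{-\varepsilon k}$.

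We use Talagrand's inequality in the following form (Alon and Spencer, 2008, Theorem 7.7.1). Suppose a function $W$ of independent bits changes by at most one when one bit changes, and $W\ge z$ can always be certified by $k$ bits. Then $\mathbb P[W\le z-u]\,\mathbb P[W\ge z]\le e^{-u^2/(4k)}$ for $u\ge0$. In our case this gives
$$
\mathbb P[W\le(\tfrac12-\eta)k]\le e^{-\eta^2k/8}.
$$

With probability $1-o(1)$, we can thus select a cut of size $k$ with more than $(\frac12-\eta)k$ wrong observations. Now corrupt each correct observation in the graph independently with probability $4\eta$. The result has noise level $p'$. Either the selected cut already had more than $k/2$ wrong observations, or it had at least $k/2$ correct ones and gains at least $\eta k$ errors with probability $1-o(1)$. In both cases it is bad. Hence $R_1(p')\ge1-o(1)$, a contradiction. ∎

We return to noise level $p$. Apply Lemma 6 with $p''=(p+p')/2$, and put $\alpha=\log(\theta(p'')/\theta(p))>0$. For every $m$, summing over all cuts,
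$$
\sum_{|C|\ge m}\theta^{|C|}\le Ke^{-\alpha m}.
$$
In particular, $Z:=\sum_C\theta^{|C|}\le Ke^{-\alpha\kappa}$.

Take $\ell=\lceil(w+1)/\alpha\rceil$ and $k=\ell\kappa$, so that $T=e^{o(\kappa)}$. Let $\Lambda'=\sum_{C\in\mathcal C_k}b(C)\ge b(\kappa,0)$. By (4),
$$
\sum_{|C|>k}\theta^{|C|}\le Ke^{-(w+1)\kappa}\le Ke^{-\kappa/2}\Lambda'.
$$
Using (4) again, we get $\Lambda_1\le(1+Ke^{-\kappa/2})\Lambda'$ and $Z\le e^{o(\kappa)}\Lambda'$.

Choose $t=\alpha\kappa/2$. Fact 1, the Bonferroni inequality for the events $F'_C$, (6) and Lemma 5 give
$$
\begin{aligned}
R_1&\ge\Lambda'-TZe^{-\alpha^2\kappa/(8\beta^2\ell)}-e^{\alpha\kappa/4}(TZ)^{3/2}\\
&\ge\Lambda'\Big(1-e^{-\alpha^2\kappa/(8\beta^2\ell)+o(\kappa)}-e^{-\alpha\kappa/4+o(\kappa)}\Big)\ \ge\ (1-Ke^{-a\kappa})\Lambda_1 .
\end{aligned}
$$
The theorem follows because $x\ge1-e^{-x}$. ∎

### A.3 Proof of Theorems 2 and 4

The product bounds are the first inequality of Lemma 1. By (4), each $b=b(B)$ is at most $\frac12e^{-\lambda}$. Therefore
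$$
-\log(1-b)\le b/(1-b)\le(1+e^{-\lambda})\,b .
$$
In Regime I, $e^{-\lambda}=\theta^{\kappa_1}$. In Regime II, $e^{-\lambda}\le\theta(p\vee q)^{\kappa_2}$. ∎

### A.4 Proof of Corollary 2

Each $\partial\{i\}$ is a bond. Otherwise the smallest component $S$ of $\mathcal G-i$ would have $|S|\le n/2$ and $|\partial S|\le|S|$, contrary to $\phi_{\mathcal G}\ge2$.

Let $2\le|S|\le n/2$ and $k=|\partial S|$, so that $|S|\le k/2$. The average degree of the nodes in $S$ is at most $|S|-1+k/|S|$. This expression is convex in $|S|$ and equals $1+k/2$ at both ends of $[2,k/2]$. Hence some $i\in S$ satisfies $k\ge2\Delta_i-2$.

Since $d\ge\phi_{\mathcal G}\ge2$, it follows that $\kappa_1=d$. By (1), both $\sigma_{\mathcal G}$ and $\rho$ tend to zero as $d\to\infty$. By Lemma 3 and (4), for large $d$, the bonds whose small side has at least two nodes contribute to $\Lambda_1$ at most
$$
\sum_i\sum_{k\ge2\Delta_i-2}\theta^{(1-17\rho)k}\le K\sum_i\theta^{3\Delta_i/2}\le Ke^{-ad}\sum_ib(\Delta_i,0).
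$$
Corollary 1 now gives the formula, and (2) gives the criterion when $d\to\infty$. Along a subsequence with bounded $d$, both $R_1\ge b(d,0)$ and the sum in the criterion stay away from zero. ∎

### A.5 Proof of Theorem 3

**The first bound.** Consider any network with noise levels in $\{p,q\}$ in which a root is joined to every other node. Take $w_*=w(p)\wedge w(q)$. If $2^j\le|S|\le N/2$, the side of $\delta S$ without the root sends at least $2^j$ edges to the root. Hence $\psi_j\ge\lambda\vee2^jw_*$ and, as in (1),
$$
\rho\le\frac{4+\log(\lambda/w_*)+\log_2(\lambda/w_*)}\lambda .
$$
By Lemma 4, there is a constant $k_0$ with the following property. If all cuts of such a network have at least $k_0$ edges, then $\rho\le\rho_0$ and $\Gamma\le\Lambda/2$.

In Regime II, $\lambda\ge w_*\kappa_2$. Lemmas 1 and 4 therefore give the first bound when $\kappa_2\ge k_0$. For $\kappa_2<k_0$ it is trivial after enlarging $K$.

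**The second bound.** Put $h=-\log(1-R_2)$. We must show that $1+\Lambda_2\le e^{Kh}$. Call a nonempty connected set $S\subseteq\mathcal V$ *light* if $|\partial S|+|S|<k_0$, and let $U$ be the union of the light sets.

Since $\mathcal G$ is simple, every node of $U$ has degree less than $k_0$. Each node therefore lies in at most $K$ light sets, and the cut of a light set meets at most $K$ other such cuts. There are at least $|U|/k_0$ light sets, so a greedy choice gives at least $a|U|$ of them with disjoint cuts. These cuts are bad independently, each with probability at least $a$. It follows that
$$
|U|\le Kh.\tag{7}
$$

Next consider the connected sets $S\subseteq\mathcal V\setminus U$, if there are any. Their cuts are the bonds of the network obtained by merging $U$ into the root. None of these sets is light, so all cuts of that network have at least $k_0$ edges. Let $\Lambda'$ be their contribution to $\Lambda_2$. Lemma 1 gives
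$$
e^{-h}\le\mathbb P[\text{none of these bonds is bad}]\le e^{-\Lambda'/2},
$$
so $\Lambda'\le2h$. Also, for $v\notin U$, apply Lemma 3 in the merged network to the edge from $v$ to the root. Since $17\rho_0<\frac12$,
$$
\sum_{\substack{v\in S\subseteq\mathcal V\setminus U\\ S\text{ connected}}}e^{-w(\delta S)}\le K.\tag{8}
$$

Finally, let $S$ be connected and meet $U$. It is determined by $S\cap U$ and by the components $S_1,\dots,S_r$ of $S\setminus U$. Each component contains one of the at most $k_0|U|$ neighbors of $U$. The cuts $\delta S_i$ are disjoint, and each of their edges lies in $\delta S$ or ends in $U$. Thus
$$
w(\delta S)\ge\sum_iw(\delta S_i)-w(p)\,k_0|U| .
$$
By (4) and (8), the sets meeting $U$ contribute to $\Lambda_2$ at most
$$
2^{|U|}\,e^{w(p)k_0|U|}\,(1+K)^{k_0|U|},
$$
and they contribute nothing when $U$ is empty. In either case their contribution is at most $e^{K|U|}-1$ for a larger $K$. Together with (7), this gives $1+\Lambda_2\le2h+e^{Kh}\le e^{(K+2)h}$. ∎

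### A.6 Details for the Remark in Section 4.2

In both cases $\rho\le\rho_0$. By Lemma 3, bonds of weight above $s$ contribute at most $Kn^2e^{-s/2}$ to $\Lambda$, while (4) gives $\Lambda\ge ae^{-2\lambda}$. It therefore suffices to list the bonds of weight at most $s=4\lambda+2\log(Kn^2/\varepsilon)$.

If $\lambda\le\log(n/\varepsilon)$, the process in Lemma 3 produces each of them with probability at least $e^{-16\rho s}$. Polynomially many runs then find all of them with high probability.

Otherwise $s=O(\lambda)$. All cuts within a constant factor of the minimum weight can be listed in randomized polynomial time (Karger and Stein, 1996). ∎
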